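\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact Minimax Rates and a Sharp Dirichlet Threshold\\ for Bayesian Finite Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite mixtures are singular models, and their hardest instances are true distributions that lie near a singularity.
For a univariate Gaussian location mixture with $k$ components, the minimax rates are $n^{-1/(4k-2)}$ for the mixing distribution and $1/n$ for the generalization error.
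The known uniform guarantees for Bayesian inference exceed these rates by logarithmic factors, and it has been unclear whether these factors are real.
In this paper, we settle this question for every $k\ge2$ and every parameter $\alpha$ of the symmetric Dirichlet prior.
For the mixing distribution, the posterior attains the global and local minimax rates with no logarithmic factor, whatever $\alpha$ is.
In contrast, the worst-case generalization error has exact order $1/n$, $(\log\log n)/n$, or $(\log n)/n$ according as $\alpha$ is below, at, or above $1/(2k-2)$.
We also prove that the posterior adapts to a smaller true number of components at the minimax rate if and only if $\alpha<1/(2k-2)$.
Thus the threshold $1/2$, which governs redundant components for a fixed true distribution, must be lowered in proportion to the model size when uniform guarantees are required.
\end{abstract}

\section{Introduction}

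A finite mixture is a singular statistical model: its Fisher information matrix degenerates whenever a weight vanishes or two components coincide~\cite{Watanabe2009,Yamazaki2003}.
Near such parameters, the posterior distribution has no normal approximation.
Moreover, asymptotic results for a fixed true distribution need not hold uniformly, since at every sample size there are true distributions that can barely be distinguished from a singular one~\cite{Heinrich2018,WatanabeAmari2003}.

Let $\psi(x|\theta)$ be the normal density with mean $\theta\in[0,1]$ and known variance $\sigma^2$.
Any other compact interval of means reduces to this one by rescaling.
Let $\M_j$ be the set of probability measures on $[0,1]$ with at most $j$ atoms, and fix $k\ge2$.
A parameter $w=(a_1,\dots,a_k,\theta_1,\dots,\theta_k)$ defines a mixing distribution and a density by
\begin{align}
\mu=\sum_{i=1}^k a_i\delta_{\theta_i}\in\M_k,\qquad p(x|\mu)=\sum_{i=1}^k a_i\psi(x|\theta_i).
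\end{align}
The data $X_1,\dots,X_n$ are drawn independently from $p(x|\mu_0)$ with $\mu_0\in\M_k$, and $\E[\cdot]$ is the expectation over them.
For a prior $\Pi$, the posterior is $\Pi_n(dw)\propto\prod_{i=1}^np(X_i|\mu)\,\Pi(dw)$, and we write $\langle\cdot\rangle_n$ for its expectation.
Two criteria are commonly used to evaluate the inference.
They are the Wasserstein distance and the Bayesian generalization error:
\begin{align}
W_1(\mu,\mu_0)&=\int_0^1\bigl|\mu([0,t])-\mu_0([0,t])\bigr|\,dt,\\
G_n&=\int p(x|\mu_0)\log\frac{p(x|\mu_0)}{\langle p(x|\mu)\rangle_n}\,dx.
\end{align}

The minimax rates are known for both criteria.
Heinrich and Kahn~\cite{Heinrich2018} proved that the rate in $W_1$ is
\begin{align}\label{eq_minimax}
n^{-1/(4(k-k_0)+2)}
\end{align}
when the true distribution has $k_0$ well-separated groups of components.
The case $k_0=1$ gives the global rate.
Wu and Yang~\cite{Wu2020} attained these rates by a moment method.
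The minimax rate for the density is the parametric one~\cite{Doss2023}.

On the Bayesian side, most results concern a fixed $\mu_0$.
Singular learning theory gives $\E[G_n]=\lambda/n+o(1/n)$ under its regularity conditions, where $\lambda$ is the real log canonical threshold~\cite{Watanabe2009,Yamazaki2003}.
Pointwise contraction rates for $\mu$ have been derived from the Hellinger rate $\sqrt{(\log n)/n}$ for the density~\cite{Nguyen2013,Guha2021}.
Rousseau and Mengersen~\cite{Rousseau2011} showed that redundant components are emptied if the Dirichlet parameter is smaller than half the dimension of a component parameter, which is $1/2$ here.
The closest work to ours is that of Ohn and Lin~\cite{Ohn2023}, who pointed out that no Bayesian procedure had been shown to attain the minimax rate.
Using a prior on the number of components that depends on $n$, they obtained the uniform contraction rate
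\begin{align}\label{eq_ohnlin}
\left(\frac{\log^2n}{n}\right)^{1/(4(k-k_0)+2)},
\end{align}
and remarked that such logarithmic factors often come from the proof technique.

However, to our knowledge, three questions have remained open.
Does the posterior attain Eq.~\eqref{eq_minimax} exactly?
Can it do so without knowing the true number of components?
Is the logarithmic factor for the density necessary?
This study answers all three for the ordinary Dirichlet prior, which does not depend on $n$.
The first answer is always affirmative, and the other two are decided by the threshold $1/(2k-2)$.

The rest of the paper has five parts.
Section~\ref{sec_moment} recalls the moment geometry of mixtures.
The main theorem is stated in Section~\ref{sec_main} and proved in Section~\ref{sec_proof}.
Section~\ref{sec_discuss} examines its consequences and limitations, and Section~\ref{sec_conc} summarizes the study.

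\section{Moment Space and Canonical Moments of Finite Mixtures}\label{sec_moment}

Throughout, $c$ and $C$ are positive constants that may change from line to line.
They may depend on $k$, $\sigma$, the prior, and the separation $\gamma$ introduced in Section~\ref{sec_main}, but never on $n$ or $\mu_0$.
We write $u\asymp v$ if $cv\le u\le Cv$.

\begin{defi}[Moment Distance]
Let $N=2k-1$ and $m_j(\mu)=\int t^j\,d\mu$. For $\mu,\mu'\in\M_k$, put
\begin{align}
\rho(\mu,\mu')=\max_{1\le j\le N}|m_j(\mu)-m_j(\mu')|.
\end{align}
The closed $\rho$-ball in $\M_k$ with center $\mu_0$ and radius $\eps$ is denoted by $B(\eps)$, and its prior mass by $V(\eps)=\Pi(B(\eps))$.
\end{defi}

If a polynomial $T$ has degree at most $N$ and its coefficients are bounded by $\Lambda$, then $|\int T\,d(\mu-\mu')|\le C\Lambda\rho(\mu,\mu')$.
We use this fact repeatedly.
The moment distance is also equivalent to the statistical distance.

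\begin{thm}[{\cite[Section 4.1]{Doss2023}}]\label{thm_kl}
Let $K(\mu)=\int p(x|\mu_0)\log\{p(x|\mu_0)/p(x|\mu)\}\,dx$.
Uniformly over $\mu,\mu_0\in\M_k$, we have $K(\mu)\asymp\rho(\mu,\mu_0)^2$.
The same holds for the squared Hellinger distance.
\end{thm}

Let $\mathcal C\subset\mathbb R^N$ be the set of vectors $(m_1,\dots,m_N)$ of all probability measures on $[0,1]$.
It is a convex body.

\begin{defi}[Canonical Moments]
For an interior point of $\mathcal C$, let $m_j^-$ and $m_j^+$ be the smallest and largest $j$-th moments of probability measures on $[0,1]$ whose preceding moments are $m_1,\dots,m_{j-1}$.
The canonical moments are
\begin{align}
y_j=\frac{m_j-m_j^-}{m_j^+-m_j^-}\qquad(1\le j\le N).
\end{align}
We also put $R_j=\prod_{i<j}y_i(1-y_i)$, $\zeta_0=0$, $\zeta_1=y_1$, and $\zeta_j=(1-y_{j-1})y_j$ for $j\ge2$.
\end{defi}

The following facts are classical.

\begin{thm}[{\cite[Chapters 1 and 2]{Dette1997}}]\label{thm_canonical}\leavevmode
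\begin{enumerate}[(i)]
\item The moment map is a bijection from $\M_k$ to $\mathcal C$. Interior points correspond to measures with exactly $k$ atoms, all in $(0,1)$.
\item The map $y\mapsto m$ is a bijection from $(0,1)^N$ to the interior of $\mathcal C$, and it extends to a polynomial map from $[0,1]^N$ onto $\mathcal C$. Moreover, $m_j^+-m_j^-=R_j$.
\item The value $m_j^-$ (respectively $m_j^+$) is attained by a measure supported on the zeros of a polynomial of degree $j$ that is nonnegative on $[0,1]$, has all its zeros in $[0,1]$, and has leading coefficient $1$ (respectively $-1$).
\item The monic orthogonal polynomials of $\mu$ are given by $P_0=1$, $P_1=t-\zeta_1$, and
\begin{align}\label{eq_recurrence}
P_{j+1}(t)=(t-\zeta_{2j}-\zeta_{2j+1})P_j(t)-\zeta_{2j-1}\zeta_{2j}P_{j-1}(t).
\end{align}
Their zeros lie in $[0,1]$, and $\int P_j^2\,d\mu=R_{2j}y_{2j}$ for $1\le j<k$.
For $y\in(0,1)^N$, the atoms of $\mu$ are the zeros of $P_k$.
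\end{enumerate}
\end{thm}

\begin{rem}
A boundary point of $\mathcal C$ may have several preimages $y$, and any of them can be used below.
We regard subsets of $\M_k$ also as subsets of the cube $[0,1]^N$.
\end{rem}

\section{Main Theorem}\label{sec_main}

We first specify the prior and the classes of true distributions.

\begin{asum}[Dirichlet-Type Prior]\label{asum_prior}
For some $\alpha>0$, the prior $\Pi$ has a density $\varphi(w)\asymp\prod_{i=1}^ka_i^{\alpha-1}$ on the product of the simplex and $[0,1]^k$.
\end{asum}

This covers Dirichlet$(\alpha,\dots,\alpha)$ weights with independent locations whose density is bounded above and away from zero.

\begin{defi}[Separated Classes and Adaptivity]
For $1\le k_0\le k_1\le k$ and $\gamma>0$, let $\M_{k_1,k_0}(\gamma)$ consist of the measures in $\M_{k_1}$ that have $k_0$ atoms of weight at least $\gamma$ at mutual distances at least $\gamma$.
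A nonnegative function $h(w,\mu_0)$ contracts at rate $\eta_n$ on a class $\M$ if
\begin{align}
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\mu_0\in\M}\E[\Pi_n(h>M\eta_n)]=0.
\end{align}
The posterior is called adaptive if $W_1(\mu,\mu_0)$ contracts at rate $n^{-1/(4(k_1-k_0)+2)}$ on $\M_{k_1,k_0}(\gamma)$ for all $k_0\le k_1\le k$ and all $\gamma>0$.
\end{defi}

\begin{rem}
We have $\M_{k_1,1}(1/k_1)=\M_{k_1}$.
For small $\gamma$, the class $\M_{k_1,k_0}(\gamma)$ contains a neighborhood in $\M_{k_1}$ of a measure with $k_0$ atoms.
Hence no estimator improves on the above rate, even if it is given $k_0$ and $k_1$~\cite[Theorem 3.2]{Heinrich2018}.
\end{rem}

Define the threshold $\alpha_k$ and, for $t\ge16$, the function $\ell(t)$ by
\begin{align}
\alpha_k=\frac1{2k-2},\qquad
\ell(t)=\begin{cases}1&(\alpha<\alpha_k),\\ \log\log t&(\alpha=\alpha_k),\\ \log t&(\alpha>\alpha_k).\end{cases}
\end{align}

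\begin{thm}[Main Theorem]\label{thm_main}
Let $k\ge2$, and suppose that Assumption~\ref{asum_prior} holds.
\begin{enumerate}[(A)]
\item For every $\alpha>0$, $1\le k_0\le k$, and $\gamma>0$,
\begin{align}
\sup_{\mu_0\in\M_{k,k_0}(\gamma)}\E\bigl[\langle W_1(\mu,\mu_0)\rangle_n\bigr]\le Cn^{-1/(4(k-k_0)+2)}.
\end{align}
\item The posterior is adaptive if and only if $\alpha<\alpha_k$.
If $\alpha<\alpha_k$ and $k_1<k$, the total weight of the $k-k_1$ lightest components contracts at rate $n^{-1/2}$ on $\M_{k_1}$.
If $\alpha>\alpha_k$, there is a sequence of true distributions in $\M_{k-1}$ along which
\begin{align}\label{eq_nonadapt}
\lim_{\tau\to0}\limsup_{n\to\infty}\E\bigl[\Pi_n\bigl(W_1(\mu,\mu_0)\le\tau n^{-1/(4k-4)}\bigr)\bigr]=0,
\end{align}
although the minimax rate on $\M_{k-1}$ is $n^{-1/(4k-6)}$.
\item For all large $n$,
\begin{align}
\sup_{\mu_0\in\M_k}\E[G_n]\asymp\frac{\ell(n)}n.
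\end{align}
If $\alpha\ge\alpha_k$, there is a sequence of true distributions in $\M_k$ along which
\begin{align}\label{eq_miss}
\E\bigl[\Pi_n\bigl(K(\mu)\le c\,\ell(n)/n\bigr)\bigr]\to0.
\end{align}
\end{enumerate}
\end{thm}

For example, take uniformly distributed weights, that is, $\alpha=1$.
The posterior then estimates the mixing distribution at the exact minimax rate $n^{-1/(4k-2)}$.
Nevertheless, its uniform Hellinger rate $\sqrt{(\log n)/n}$ cannot be improved.
In particular, part (A) cannot be obtained by inserting a contraction rate for the density into an inequality between $W_1$ and the Hellinger distance.

\section{Proof of the Main Theorem}\label{sec_proof}

Section~\ref{subsec_prelim} reduces posterior probabilities to ratios of prior masses.
The use of such ratios to avoid logarithmic factors goes back to~\cite{Ghosal2000}.
The main work is to estimate the ratios.
Section~\ref{subsec_rigid} treats the balls in which $W_1$ can be large, Section~\ref{subsec_volume} treats all balls, and Section~\ref{subsec_hard} constructs the hard instances.

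\subsection{Preliminaries}\label{subsec_prelim}

Put $\eps_n=n^{-1/2}$.
When $\rho$ and $W_1$ appear without arguments, they are evaluated at $(\mu,\mu_0)$.
The moments are Lipschitz in $w$, so there is a constant $L$ such that
\begin{align}\label{eq_crude}
V(\eps)\ge c\eps^L\qquad(0<\eps\le1).
\end{align}
Let $Q=\prod_{i<j}(\theta_i-\theta_j)^2\in[0,1]$.
By the confluent Vandermonde formula, the Jacobian of $w\mapsto(m_1,\dots,m_N)$ has absolute value $Q^2\prod_ia_i$.
This map is $k!$-to-one outside a null set.
Hence the prior induces on $\mathcal C$ a Lebesgue density
\begin{align}\label{eq_density}
\pi(m)\asymp Q^{-2}\prod_{i=1}^ka_i^{\alpha-2}.
\end{align}

Let $f(x,\mu)=\log\{p(x|\mu_0)/p(x|\mu)\}$ and $K_n(\mu)=n^{-1}\sum_{i=1}^nf(X_i,\mu)$.

\begin{lem}\label{lem_likelihood}
There is a random variable $\Xi_n\ge0$ with $\E[\Xi_n^2]\le C$ such that, for all $\mu\in\M_k$,
\begin{align}\label{eq_sandwich}
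\tfrac12nK(\mu)-\tfrac12\Xi_n^2\le nK_n(\mu)\le\tfrac32nK(\mu)+\tfrac12\Xi_n^2.
\end{align}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_likelihood}}]
List the $k$ locations of $\mu$ and the $k$ locations of $\mu_0$ as $t_1,\dots,t_{2k}$.
Let $\psi_j(x,w)$ be the divided difference of $\psi(x|\cdot)$ at $t_1,\dots,t_{j+1}$.
Newton's interpolation formula gives
\begin{align}
p(x|\mu_0)-p(x|\mu)=\sum_{j=1}^Ng_j(w)\psi_j(x,w),\qquad g_j(w)=\int\prod_{i\le j}(t-t_i)\,d(\mu_0-\mu),
\end{align}
and $|g_j|\le C\rho$.
Thus $f=\sum_jg_jh_j$, where
\begin{align}
h_j(x,w)=\psi_j(x,w)\int_0^1\frac{du}{u\,p(x|\mu_0)+(1-u)\,p(x|\mu)}.
\end{align}
Every mixture density is at least $ce^{-C|x|}\psi(x|0)$.
The functions $p(x|\mu)$ and $\psi_j$ and their gradients in $w$ are at most $Ce^{C|x|}\psi(x|0)$ in absolute value; for $\psi_j$ this follows from the Hermite--Genocchi formula.
Therefore $|h_j|+|\nabla_wh_j|\le Ce^{C|x|}$ on the compact convex parameter set.
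This envelope has a second moment bounded uniformly in $\mu_0$.
The maximal inequality for Lipschitz parametric classes~\cite[Theorems 2.7.11, 2.14.2, and 2.14.5]{Vaart1996} shows that
\begin{align}
\xi_n=\max_j\sup_w\Bigl|n^{-1/2}\sum_{i=1}^n\bigl(h_j(X_i,w)-\E[h_j(X_i,w)]\bigr)\Bigr|
\end{align}
satisfies $\E[\xi_n^2]\le C$.
By Theorem~\ref{thm_kl}, $|nK_n-nK|\le\Xi_n\sqrt{nK}$ with $\Xi_n=C\xi_n$, which implies Eq.~\eqref{eq_sandwich}.
\end{proof}

Consequently, for any prior on $\M_k$ and any measurable sets $A$ and $A'$ with $\Pi(A')>0$,
\begin{align}\label{eq_ratio}
\Pi_n(A)\le\frac{\Pi_n(A)}{\Pi_n(A')}\le e^{\Xi_n^2}\,\frac{\int_Ae^{-cn\rho^2}d\Pi}{\int_{A'}e^{-Cn\rho^2}d\Pi}.
\end{align}
We mostly use this in the following form.
Suppose that $A'\subset B(C\eps_n)$, that $A\subset\{\rho\ge M\eps_n\}$ for some $M\ge0$, and that $\Pi(A\cap B(r\eps_n))\le\Gamma r^C\Pi(A')$ for all $r\ge2$.
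Summing over shells of width $\eps_n$ gives
\begin{align}\label{eq_shell}
\Pi_n(A)\le C\Gamma e^{\Xi_n^2-cM^2}\,\Pi_n(A').
\end{align}

\subsection{Rigidity of Pairs with a Large Wasserstein Distance}\label{subsec_rigid}

Part (i) of the next lemma is a moment comparison inequality of the kind proved in~\cite{Heinrich2018,Wu2020}, and we follow~\cite{Wu2020} in interpolating a step function.
Part (ii) is the additional ingredient that we need.
It shows that near equality in (i) determines the sizes of all weights and gaps.

\begin{lem}\label{lem_rigid}
Let $s=k-k_0$, $\mu\in\M_{k,k_0}(\gamma)$, $\mu'\in\M_k$, and $\delta=W_1(\mu,\mu')>0$.
\begin{enumerate}[(i)]
\item We have $\delta^{2s+1}\le C\rho(\mu,\mu')$. If $\rho(\mu,\mu')\le c$, then $\mu'\in\M_{k,k_0}(\gamma/(2k))$.
\item Suppose that $s\ge1$, $r\ge2$, $\rho(\mu,\mu')\le r\delta^{2s+1}$, and $r^2\delta\le c$. Then each of $\mu$ and $\mu'$ has exactly $k$ atoms and satisfies
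\begin{align}
\min_ia_i\ge r^{-C},\qquad r^{-C}\le Q/\delta^{s(s+1)}\le r^C.
\end{align}
\end{enumerate}
The lemma also holds with any $k_1\in\{k_0,\dots,k\}$ in place of $k$.
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_rigid}}]
In this proof, $\rho=\rho(\mu,\mu')$.
Represent each measure with $k$ distinct locations, allowing zero weights, and write $\mu-\mu'=\sum_{j=1}^{2k}u_j\delta_{t_j}$ with $t_1\le\dots\le t_{2k}$.
There is an index $i$ for which $D=\sum_{j\le i}u_j$ and $g=t_{i+1}-t_i$ satisfy $|D|g\ge\delta/(2k)$.
Put $z=(t_i+t_{i+1})/2$ and $d_j=|t_j-z|$.
Since $|D|\le1$, we have $c\delta\le g/2\le d_j\le1$ for all $j$.

Let $\chi$ be the indicator of $(-\infty,z)$, and let $\chi[S]$ be its divided difference at the nodes indexed by $S$.
If $|S|\ge2$, Cauchy's formula expresses $\chi[S]$ as an integral over the vertical line through $z$.
For any two distinct indices $j_1,j_2\in S$, it follows that
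\begin{align}\label{eq_divided}
|\chi[S]|\le\frac1{2\pi}\int_{\mathbb R}\frac{dv}{\prod_{j\in S}(d_j^2+v^2)^{1/2}}\le\frac1g\prod_{j\in S\setminus\{j_1,j_2\}}\frac1{d_j}.
\end{align}
Hence all these divided differences are at most $g^{-1}\prod_{j\ne i,i+1}d_j^{-1}$ in absolute value.
The Hermite interpolant $T$ of $\chi$ at all $2k$ nodes has degree at most $N$ and satisfies $D=\int T\,d(\mu-\mu')$.
Its Newton form gives $|D|g\prod_{j\ne i,i+1}d_j\le C\rho$.
Since $d_i$ and $d_{i+1}$ are the two smallest distances,
\begin{align}\label{eq_product}
\delta\prod_{j\ne j_1,j_2}d_j\le C\rho\qquad\text{for all }j_1\ne j_2.
\end{align}
In particular, $\delta^{2k-1}\le C\rho$.
If $\delta>\gamma^2/8$, then $\rho$ is bounded below and the lemma is immediate.
We therefore assume $\delta\le\gamma^2/8$.

Let $\theta$ be one of the $k_0$ separated atoms of $\mu$.
Testing against the $1$-Lipschitz function $(\gamma/4-|t-\theta|)_+$ shows that $\mu'$ has mass at least $\gamma/2$ within distance $\gamma/4$ of $\theta$.
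Thus both measures belong to $\M_{k,k_0}(\gamma')$ with $\gamma'=\gamma/(2k)$.
For each measure, mark $k_0-1$ of its separated atoms that are at distance at least $\gamma'/2$ from $z$.
There remain $2s+2$ unmarked nodes, $s+1$ from each measure.
Taking $j_1,j_2$ unmarked in Eq.~\eqref{eq_product} proves (i).

For (ii), fix an unmarked index $l$ and take $j_1,j_2\ne l$ unmarked.
Then $\delta^{2s}d_l\le C\rho$, so $d_l\le Cr\delta$.
This also gives $g\le Cr\delta$ and $|D|\ge c/r$.
Let $T_l$ interpolate $\chi$ at all nodes except the $l$-th.
Only $2s+1$ of these nodes are unmarked, so Eq.~\eqref{eq_divided} bounds the coefficients of $T_l$ by $C\delta^{-2s}$.
Hence $|\int T_l\,d(\mu-\mu')|\le Cr\delta\le|D|/2$, provided that $r^2\delta$ is small enough.
The interpolation error formula gives
\begin{align}
D-\int T_l\,d(\mu-\mu')=u_l\{\chi(t_l)-T_l(t_l)\}=u_l\,\chi[\{1,\dots,2k\}]\prod_{j\ne l}(t_l-t_j).
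\end{align}
The last divided difference is at most $C\delta^{-2s-1}$ in absolute value. Therefore
\begin{align}
|u_l|\prod_{j\ne l,\ j\text{ unmarked}}\frac{|t_l-t_j|}{\delta}\ge\frac cr.
\end{align}
Every factor on the left is at most $Cr$, so every factor is at least $r^{-C}$.
Thus the unmarked atoms of each measure have weights at least $r^{-C}$ and mutual distances between $r^{-C}\delta$ and $r^C\delta$.
Each marked atom has weight at least $\gamma'$ and is at distance at least $\gamma'/4$ from the other atoms of the same measure.
This proves (ii).
The argument is valid for any number of components, which gives the last assertion.
\end{proof}

\begin{lem}\label{lem_conditional}
Let $\alpha>0$, $s=k-k_0$, $\mu_0\in\M_{k,k_0}(\gamma)$, $0<\eps\le1$, and $r\ge2$.
If $B(r\eps)$ contains a measure $\mu_1$ with $W_1(\mu_1,\mu_0)\ge\eps^{1/(2s+1)}$, then $V(r\eps)\le r^CV(\eps)$.
\end{lem}

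\begin{proof}[{\rm Proof of Lemma~\ref{lem_conditional}}]
Put $\delta_0=\eps^{1/(2s+1)}$.
If $r\ge\delta_0^{-1/4}$, or if $\eps$ exceeds a fixed constant, the claim follows from Eq.~\eqref{eq_crude}.
Otherwise, $r\eps$ and $r^3\delta_0$ are as small as we wish.
By Lemma~\ref{lem_rigid}(i), $B(r\eps)\subset\M_{k,k_0}(\gamma/(2k))$.

We show that $\pi$ varies on $B(r\eps)$ by a factor of at most $r^C$.
For $s=0$, this is clear from Eq.~\eqref{eq_density}.
Let $s\ge1$ and take any $\mu\in B(r\eps)$.
By the triangle inequality, some $\mu'\in\{\mu_0,\mu_1\}$ satisfies $\delta=W_1(\mu,\mu')\ge\delta_0/2$.
Then $\rho(\mu,\mu')\le2r\eps\le Cr\delta^{2s+1}$, and $\delta\le Cr\delta_0$ by Lemma~\ref{lem_rigid}(i).
Lemma~\ref{lem_rigid}(ii) applies with $Cr$ in place of $r$, and Eq.~\eqref{eq_density} yields
\begin{align}
r^{-C}\le\pi(m(\mu))\,\delta_0^{2s(s+1)}\le r^C.
\end{align}
Finally, $\mathcal C$ is convex, so the homothety with center $m(\mu_0)$ and ratio $1/r$ maps $m(B(r\eps))$ into $m(B(\eps))$.
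The Lebesgue volumes of these two sets therefore differ by a factor of at most $r^N$.
\end{proof}

\subsection{Prior Volumes in Canonical Moments}\label{subsec_volume}

Let $y^0\in[0,1]^N$ represent $\mu_0$, and put $R_j^0=R_j(y^0)$.
Define the box
\begin{align}
I(\eps)=\prod_{j=1}^NI_j(\eps),\qquad I_j(\eps)=\{u\in[0,1]:R_j^0|u-y_j^0|\le\eps\}.
\end{align}
Let $\omega(dy)=\prod_jy_j^{\kappa_j}(1-y_j)^{\kappa_j'}dy_j$, where
\begin{align}
\kappa_{2i-1}=\kappa'_{2i-1}=\alpha(k-i),\qquad\kappa_{2i}=\alpha(k-i)-1,\qquad\kappa'_{2i}=\alpha(k-i-1)+1.
\end{align}
Part (ii) of the next lemma is the change of variables behind the Jacobi ensemble of Killip and Nenciu~\cite{Killip2004}.

\begin{lem}\label{lem_box}\leavevmode
\begin{enumerate}[(i)]
\item $I(c\eps)\subset B(\eps)\subset I(C\eps)$ for all $\eps>0$.
\item $\Pi(dy)\asymp Q(y)^{-\alpha}\omega(dy)$.
\item $Q$ is a polynomial in $y$ of degree at most $2k-2$ in each variable.
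\end{enumerate}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_box}}]
(i) By Theorem~\ref{thm_canonical}(iii), $m_j^-=\max_T\int(t^j-T)\,d\mu$ and $m_j^+=\min_T\int(t^j+T)\,d\mu$, where $T$ runs over the respective classes of polynomials described there.
These polynomials have bounded coefficients.
Hence $m_j^\pm$ and $R_j$ are Lipschitz functions of $(m_1,\dots,m_{j-1})$.
Since $m_j=m_j^-+R_jy_j$,
\begin{align}
\bigl|m_j(\mu)-m_j(\mu_0)-R_j^0(y_j-y_j^0)\bigr|\le C\max_{i<j}|m_i(\mu)-m_i(\mu_0)|.
\end{align}
This extends to the closed cube by continuity.
Induction on $j$ gives $\rho\asymp\max_jR_j^0|y_j-y_j^0|$.

(ii) Evaluating the Hankel determinant $H=\det(m_{i+j})_{0\le i,j<k}$ in two ways gives
\begin{align}\label{eq_hankel}
H=Q\prod_{i=1}^ka_i=\prod_{j=1}^{k-1}R_{2j}y_{2j}.
\end{align}
The map $y\mapsto m$ is triangular with Jacobian $\prod_jR_j$.
By Eq.~\eqref{eq_density},
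\begin{align}\label{eq_priory}
\Pi(dy)\asymp Q^{-\alpha}H^{\alpha-2}\prod_{j=1}^NR_j\,dy_j.
\end{align}
Collecting the powers of $y_j$ and $1-y_j$ gives (ii).

(iii) By induction, Eq.~\eqref{eq_recurrence} yields $P_k(t)=\sum_S(-1)^{|S|}t^{k-|S|}\prod_{j\in S}\zeta_j$, where $S$ runs over the subsets of $\{1,\dots,N\}$ with no two consecutive elements.
The variable $y_j$ occurs only in $\zeta_j$ and $\zeta_{j+1}$.
Hence the coefficients of $P_k$ are affine in each $y_j$.
Now $Q$ is the discriminant of $P_k$, which has degree $2k-2$ in these coefficients.
\end{proof}

All exponents of $\omega$ exceed $-1$, and only the $\kappa_{2i}$ can be negative.
We use three elementary properties of such power weights, each of which is checked one coordinate at a time.
\begin{enumerate}[(W1)]
\item $\omega(I(2\eps))\le C\omega(I(\eps))$.
\item On an interval, the maximum of the $j$-th weight is at most $C$ times its average, provided that $j$ is odd or the ratio of the endpoints is bounded.
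\item If a subset $A$ of a box $J$ has relative Lebesgue measure $\tau$, then $\omega(A)\le C\tau^c\omega(J)$.
This follows from H\"older's inequality, since for some $p>1$ the $L^p$ average of each weight over any interval is at most $C$ times its $L^1$ average.
\end{enumerate}

For a box $J=\prod_jJ_j$ with nonempty interior, write $\|F\|_J=\sup_J|F|$.
Inequalities of type (iii) below are known from Ricci and Stein~\cite{Ricci1987}.
We need a version in terms of the degree in each variable.

\begin{lem}\label{lem_poly}
Let $F$ and $F'$ be nonzero polynomials in at most $N$ variables, of degree at most $d$ in each.
The following hold with constants depending only on $d$ and $N$.
\begin{enumerate}[(i)]
\item $\|FF'\|_J\ge c\|F\|_J\|F'\|_J$ and $|J_j|\,\|\partial_jF\|_J\le C\|F\|_J$.
\item If $J\subset J'$ and $|J'_j|\le r|J_j|$ for all $j$, then $\|F\|_{J'}\le Cr^C\|F\|_J$.
\item For $0<b<1/d$, the Lebesgue average of $|F|^{-b}$ over $J$ is at most $C(1-bd)^{-N}\|F\|_J^{-b}$.
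\end{enumerate}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_poly}}]
Rescale $J$ to the unit cube.
Parts (i) and (ii) follow from compactness and equivalence of norms in finite dimension.
If $F$ has one variable and complex zeros $z_i$, then $\|F\|_J/|F(x)|\le\prod_i(1+|z_i|)/|x-z_i|$.
The $bd$-th power of each factor has integral at most $C/(1-bd)$ over $[0,1]$, so H\"older's inequality gives (iii).
In several variables, let $x^*$ maximize $|F|$ on $J$.
The average of $|F|^{-b}$ over $x_1$ is at most $C(1-bd)^{-1}|F(x_1^*,x_2,\dots)|^{-b}$.
Repeat this for the other variables.
\end{proof}

Lemmas~\ref{lem_box}(iii) and~\ref{lem_poly}(iii) already exhibit the exponent $\alpha_k$.
However, $\omega$ has an unbounded density near the faces $y_{2i}=0$.
The next lemma shows that this does not lower the exponent on the boxes $I(\eps)$.

\begin{lem}\label{lem_integral}
For all $y^0\in[0,1]^N$, $\eps>0$, and $0<b<\alpha_k$, the box $I=I(\eps)$ satisfies
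\begin{align}
\int_IQ^{-b}\,d\omega\le C(\alpha_k-b)^{-N}\omega(I)\,\|Q\|_I^{-b}.
\end{align}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_integral}}]
Let $l$ be the smallest index in $\{1,\dots,k-1\}$ with $R_{2l}^0y_{2l}^0\le2\eps$, and let $l=k$ if there is none.
For $i<l$, we have $I_{2i}\subset[y_{2i}^0/2,3y_{2i}^0/2]$.
If $l=k$, property (W2) applies to every side, and Lemma~\ref{lem_poly}(iii) finishes the proof.

Suppose that $l<k$.
Then $R_j^0\le2\eps$ for $j>2l$.
Enlarge $I$ to a box $J$ by setting $J_{2l}=[0,\max I_{2l}]$ and $J_j=[0,1]$ for $j>2l$.
Since $I\subset J\subset I(2\eps)$, it suffices by (W1) to prove the inequality for $J$.
Let $E=\{2l,2l+2,\dots,2k-2\}$, and let $J^*$ be the face of $J$ on which $y_j=0$ for all $j\in E$.
We claim that
\begin{align}\label{eq_face}
\max_{J^*}Q\ge c\|Q\|_J.
\end{align}

On $J^*$, Eq.~\eqref{eq_recurrence} gives $P_k(t)=P_l(t)\prod_{i=l}^{k-1}(t-y_{2i+1})$.
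Here $P_l$ depends only on $y_1,\dots,y_{2l-1}$, and the other zeros $y_{2i+1}$ range freely over $[0,1]$.
We can place them at distance at least $c$ from each other and from the zeros of $P_l$.
Hence $\max_{J^*}Q\ge c\|Q_l\|_J$, where $Q_l$ is the discriminant of $P_l$ and $Q_1=1$.
It remains to prove $\|Q\|_J\le C\|Q_l\|_J$.

Let $e_j$ be the $j$-th elementary symmetric polynomial, and put
\begin{align}
S(y)=e_{k-l}\bigl(P_l(\theta_1)^2,\dots,P_l(\theta_k)^2\bigr),
\end{align}
where the $\theta_i$ are the zeros of $P_k$.
By symmetry in the $\theta_i$, this is a polynomial in $y$ of bounded degree.
We have $0\le S\le C$, and the points just constructed show that $\|S\|_J\ge c$.
By Lemma~\ref{lem_poly}(i), some interior point $y$ of $J$ satisfies both $Q(y)\ge c\|Q\|_J$ and $S(y)\ge c$.

The corresponding measure $\mu$ has $k$ atoms in $(0,1)$, and $k-l$ of them satisfy $P_l(\theta_i)^2\ge c$.
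The function $R_{2l}y_{2l}=m_{2l}-m_{2l}^-$ is Lipschitz in the moments, so $\int P_l^2\,d\mu\le C\eps$.
These $k-l$ atoms thus have total weight at most $C\eps$.
Move their mass to one of the other $l$ atoms.
The resulting measure lies in $B(C\eps)$, so it is represented by a point $y'\in I(C\eps)$.
Its $l$ atoms are the zeros of $P_l$ at $y'$.
Therefore
\begin{align}
c\|Q\|_J\le Q(y)\le Q_l(y')\le\|Q_l\|_{I(C\eps)}\le C\|Q_l\|_J,
\end{align}
where the last step is Lemma~\ref{lem_poly}(ii).
This proves Eq.~\eqref{eq_face}.

Let $y^*$ maximize $Q$ on $J^*$.
By the derivative bound in Lemma~\ref{lem_poly}(i), there is a constant $\eta\in(0,1/2)$ such that $Q\ge c\|Q\|_J$ still holds when the coordinates $j\in E$ of $y^*$ are moved anywhere within $[0,\eta|J_j|]$.
Split each side $J_j$ with $j\in E$ into this lower part and the remaining upper part.
This divides $J$ into at most $2^{k-1}$ boxes $J'$.

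In such a box, fix the values of the coordinates that lie in lower parts.
As a polynomial in the other coordinates, $Q$ has supremum at least $c\|Q\|_J$ over their sides in $J$.
By Lemma~\ref{lem_poly}(ii), the same holds over their sides in $J'$.
Property (W2) applies to all the latter sides.
Apply Lemma~\ref{lem_poly}(iii) to these coordinates and then integrate over the fixed ones.
We obtain $\int_{J'}Q^{-b}d\omega\le C(\alpha_k-b)^{-N}\omega(J')\|Q\|_J^{-b}$.
Summing over $J'$ completes the proof.
\end{proof}

\begin{lem}\label{lem_upper}
For all $\mu_0\in\M_k$ and $\eps\le1/16$, we have $\log\{V(2\eps)/V(\eps)\}\le C\ell(1/\eps)$.
For $\eps>1/16$, the ratio is bounded.
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_upper}}]
The cases $\eps>1/16$ and $\alpha>\alpha_k$ follow from Eq.~\eqref{eq_crude}.
Otherwise, take $I=I(C\eps)\supset B(2\eps)$.
Lemma~\ref{lem_box} and (W1) give
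\begin{align}
V(\eps)\ge c\,\omega(I)\|Q\|_I^{-\alpha}.
\end{align}
If $\alpha<\alpha_k$, Lemma~\ref{lem_integral} with $b=\alpha$ yields $V(2\eps)\le CV(\eps)$.

Let $\alpha=\alpha_k$, and put $\tau=\eps^{Lk(k-1)}$.
If $Q\le\tau$, two locations are within $\eps^L$ of each other.
Hence $\Pi(Q\le\tau)\le C\eps^L\le CV(\eps)$.
On $\{Q>\tau\}$, we have $Q^{-\alpha}\le CQ^{-b}$ with $b=\alpha_k(1-1/\log(1/\eps))$.
Since $\|Q\|_I^{-b}\le\|Q\|_I^{-\alpha}$, Lemma~\ref{lem_integral} gives $V(2\eps)\le C\{\log(1/\eps)\}^NV(\eps)$.
\end{proof}

\subsection{True Distributions with a Tight Cluster}\label{subsec_hard}

For small $\delta>0$, let $U_\delta$ be the set of $y\in[0,1]^N$ such that
\begin{align}
|y_{2i-1}-\tfrac12|\le\delta^2\ \ (i\le k-1),\qquad|y_{2i}-\delta^2|\le\tfrac12\delta^2\ \ (i\le k-2),\qquad y_{2k-2}\le2\delta^2.
\end{align}
The last coordinate is free, and we write $x=y_N-1/2$.

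\begin{lem}\label{lem_cluster}
On $U_\delta$, the zeros of $P_{k-1}$ are within $C\delta$ of $1/2$ and at mutual distances at least $c\delta$.
The zeros of $P_k$ are within $|x|+C\delta$ of $1/2$, and
\begin{align}\label{eq_Qupper}
Q\le C\delta^{(k-1)(k-2)}(|x|+\delta)^{2k-2}.
\end{align}
If $x\ge1/4$, then also $Q\ge c\delta^{(k-1)(k-2)}$.
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_cluster}}]
By Eq.~\eqref{eq_recurrence}, $P_k$ is the characteristic polynomial of the symmetric tridiagonal matrix with diagonal entries $\zeta_{2j}+\zeta_{2j+1}$ and off-diagonal entries $(\zeta_{2j-1}\zeta_{2j})^{1/2}$.
This matrix is $\mathrm{diag}(\frac12,\dots,\frac12,\frac12+x)+O(\delta)$.
By Weyl's inequality, $k-1$ zeros are within $C\delta$ of $1/2$, and the other is within $C\delta$ of $1/2+x$.
This gives Eq.~\eqref{eq_Qupper}.

Take the leading block of size $k-1$, subtract $1/2$ from its diagonal, and divide by $\delta$.
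The result lies in a compact family of tridiagonal matrices with positive off-diagonal entries, and such matrices have simple eigenvalues.
Hence the zeros of $\tilde P(z)=\delta^{-(k-1)}P_{k-1}(\frac12+\delta z)$ are bounded and uniformly separated.
For bounded $z$, Eq.~\eqref{eq_recurrence} gives
\begin{align}
\delta^{-(k-1)}P_k(\tfrac12+\delta z)=-x\tilde P(z)+O(\delta).
\end{align}
If $x\ge1/4$, the sign changes of $\tilde P$ thus produce $k-1$ zeros of $P_k$ near $1/2$ at mutual distances at least $c\delta$.
The remaining zero is at distance at least $c$ from them.
\end{proof}

\begin{lem}\label{lem_lower}
Let $\alpha\ge\alpha_k$.
There is a constant $C_1$ such that, for every small $\eps$, some $\mu_0\in\M_k$ satisfies $\log\{V(C_1\eps)/V(\eps)\}\ge c\,\ell(1/\eps)$.
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_lower}}]
Take $y_{2i-1}^0=1/2$ and $y_{2i}^0=\delta^2$ for $i\le k-1$, and $y_N^0=7/8$.
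Put $\eps'=R_N^0/8\asymp\delta^{2k-2}$ and $I=I(\eps')$.
Then $I_N=[3/4,1]$, and the other sides have half-lengths at most $\delta^2/8$.
Let $I'$ be obtained from $I$ by replacing $I_N$ with $[0,1]$, so that $I\subset I'\subset U_\delta\cap I(8\eps')$.
The measure $\omega$ is uniform in the last coordinate.
Lemmas~\ref{lem_box}(ii) and~\ref{lem_cluster} give
\begin{align}
\frac{\Pi(I')}{\Pi(I)}\ge c\int_{-1/2}^{1/2}(|x|+\delta)^{-\alpha/\alpha_k}dx\asymp
\begin{cases}\log(1/\delta)&(\alpha=\alpha_k),\\ \delta^{1-\alpha/\alpha_k}&(\alpha>\alpha_k).\end{cases}
\end{align}
As $\delta$ varies, $\eps'$ takes every small positive value.
Lemma~\ref{lem_box}(i) now gives the claim.
\end{proof}

\begin{lem}\label{lem_redundant}
Let $\delta$ be small, $\eps=\delta^{2k-2}$, and $\Omega=\eps^{2k-3}\delta^{1-2(k-1)(k-2)}$.
There are a constant $\tau_0>0$ and a measure $\mu_0\in\M_{k-1}$ with the following properties.
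\begin{enumerate}[(i)]
\item For $1\le Z\le1/(2\delta)$, there is a set $A_Z\subset B(C\eps)$ on which $W_1\ge c\delta Z^{-(2k-3)}$, and
\begin{align}
\Pi(A_Z)\ge c\,\Omega\int_0^Z(1+z)^{-\alpha/\alpha_k}dz.
\end{align}
\item For $0<\tau\le\tau_0$ and $r\ge2$,
\begin{align}
\Pi\bigl(\{W_1\le\tau\delta\}\cap B(r\eps)\bigr)\le r^C\Omega\,\Theta(\tau),\qquad\Theta(\tau)=\int_0^{1/\delta}\min\{1,z^{-(2k-2)},\tau/z\}^\alpha dz.
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}[{\rm Proof of Lemma~\ref{lem_redundant}}]
Let all odd coordinates of $y^0$ be $1/2$, let $y_{2i}^0=\delta^2$ for $i\le k-2$, and let $y_{2k-2}^0=0$.
Write $P^\circ$ for $P_{k-1}$ at $y^0$.
Since $\int(P^\circ)^2d\mu_0=0$, the measure $\mu_0$ is supported on the zeros of $P^\circ$.
Their mutual distances are of order $\delta$ by Lemma~\ref{lem_cluster}.
Equation~\eqref{eq_hankel}, applied with $k-1$ in place of $k$, shows that their weights are at least $c$.

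(i) Put $\eps'=R_{2k-2}^0\delta^2/4\asymp\eps$.
Then $I(\eps')\subset U_\delta$, and its last two sides are $[0,\delta^2/4]$ and $[0,1]$.
Define
\begin{align}
A_Z=\{y\in I(\eps'):y_{2k-2}\ge\delta^2/8,\ |x|\le Z\delta\}.
\end{align}
On this set, $H\asymp\delta^{k(k-1)}$, $R_N\asymp\delta^{2k-2}$, and $R_j|I_j(\eps')|\asymp\eps$ for $j<N$.
With $x=\delta z$, Eq.~\eqref{eq_Qupper} reads $Q\le C\delta^{k(k-1)}(1+|z|)^{2k-2}$.
By Eq.~\eqref{eq_priory},
\begin{align}
\Pi(A_Z)\ge c\,\eps^{2k-2}\,\delta^{2k-2}\,\delta^{-2k(k-1)}\,\delta\int_0^Z(1+z)^{-\alpha/\alpha_k}dz,
\end{align}
and the product of the powers of $\eps$ and $\delta$ equals $\Omega$.

An orthogonal polynomial minimizes the $L^2$ norm among monic polynomials of its degree.
Hence $\int(P^\circ)^2d(\mu-\mu_0)\ge R_{2k-2}y_{2k-2}\ge c\delta^{2k-2}$ on $A_Z$.
Both measures are supported within $CZ\delta$ of $1/2$, where $(P^\circ)^2$ has Lipschitz constant at most $C(Z\delta)^{2k-3}$.
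This gives the lower bound on $W_1$.

(ii) Suppose that $W_1\le\tau_0\delta$ with $\tau_0$ small.
We use the test functions from the proof of Lemma~\ref{lem_rigid}, now with half-width equal to a small multiple of $\delta$.
They show that $\mu$ has a component of weight at least $c$ close to each atom of $\mu_0$.
At the cost of a factor $k!$, we may assume that these are the first $k-1$ components.
Then $\mu=(1-a)\mu'+a\delta_\theta$, where $1-a\ge c$ and $\mu'$ has $k-1$ atoms with weights at least $c$ and mutual distances at least $c\delta$.

By Eq.~\eqref{eq_density} for $k-1$ components, the prior on this set is at most
\begin{align}
C\delta^{-2(k-1)(k-2)}a^{\alpha-1}\,da\,d\theta\prod_{j=1}^{2k-3}dm_j(\mu').
\end{align}
For fixed $(a,\theta)$, the condition $\mu\in B(r\eps)$ confines these $2k-3$ moments to a cube of side $Cr\eps$.
Let $\delta z$ be the distance from $\theta$ to the support of $\mu_0$. Then
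\begin{align}
a(\delta z)^{2k-2}\le\int(P^\circ)^2d\mu\le Cr\eps,\qquad a\delta z\le W_1\le\tau\delta.
\end{align}
Thus $a\le Cr\min\{1,z^{-(2k-2)},\tau/z\}$.
Integrating over $a$ and $\theta$ proves (ii).
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_main}(A)}]
Put $s=k-k_0$, and let $A=\{W_1>M\eps_n^{1/(2s+1)}\}$ with $M\ge1$.
By Lemma~\ref{lem_rigid}(i), $A\subset\{\rho\ge cM\eps_n\}$.
By Lemma~\ref{lem_conditional}, the set $A\cap B(r\eps_n)$ is either empty or has prior mass at most $r^CV(\eps_n)$.
Equation~\eqref{eq_shell} with $A'=B(\eps_n)$ gives
\begin{align}
\Pi_n\bigl(W_1>M\eps_n^{1/(2s+1)}\bigr)\le\min\{1,Ce^{\Xi_n^2-cM^2}\}.
\end{align}
Integration over $M$ yields $\langle W_1\rangle_n\le C(1+\Xi_n)\eps_n^{1/(2s+1)}$.
Taking expectations proves (A).
\end{proof}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_main}(B)}]
First let $\alpha<\alpha_k$.
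The case $k_1=k$ is covered by (A), so let $\mu_0\in\M_{k_1}$ with $k_1<k$.
Choose a monic polynomial $P^\circ$ of degree $k_1$ that vanishes on the support of $\mu_0$ and has all its zeros in $[0,1]$.
Put
\begin{align}
S(y)=e_{k-k_1}\bigl(P^\circ(\theta_1)^2,\dots,P^\circ(\theta_k)^2\bigr),
\end{align}
which is a polynomial in $y$ of bounded degree.
Every ball around $\mu_0$ contains a measure with $k$ interior atoms, $k-k_1$ of which satisfy $|P^\circ|\ge c$.
Indeed, it suffices to give these atoms very small weights.
Hence $\|S\|_I\ge c$ for every box $I=I(\eps)$.
By Lemma~\ref{lem_poly}(iii), Markov's inequality, and (W3), we have $\omega(I\cap\{S<\tau\})\le C\tau^c\omega(I)$ for $0<\tau<1$.

Fix $b\in(\alpha,\alpha_k)$.
H\"older's inequality and Lemma~\ref{lem_integral} give
\begin{align}
\Pi(I\cap\{S<\tau\})&\le C\Bigl(\int_IQ^{-b}d\omega\Bigr)^{\alpha/b}\omega(I\cap\{S<\tau\})^{1-\alpha/b}\notag\\
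&\le C\tau^c\omega(I)\|Q\|_I^{-\alpha}\le C\tau^c\,\Pi(I).
\end{align}
Lemma~\ref{lem_upper} gives $V(r\eps_n)\le r^CV(\eps_n)$ for $r\ge2$.
Thus Lemma~\ref{lem_box}(i) and Eq.~\eqref{eq_shell} imply
\begin{align}\label{eq_good}
\Pi_n\bigl(S<\tau\text{ or }\rho>M\eps_n\bigr)\le Ce^{\Xi_n^2}\bigl(\tau^c+e^{-cM^2}\bigr).
\end{align}
The left side is at most one, and $\E[\Xi_n^2]\le C$.
Its expectation therefore tends to zero as $\tau\to0$ and $M\to\infty$, uniformly in $n$ and $\mu_0$.

Outside the event in Eq.~\eqref{eq_good}, $k-k_1$ components satisfy $P^\circ(\theta_i)^2\ge c\tau$, while $\int(P^\circ)^2d\mu\le CM\eps_n$.
Their total weight is at most $CM\eps_n/\tau$, which proves the assertion on the lightest components.
Move their mass to another component to obtain $\mu'\in\M_{k_1}$.
Both $W_1(\mu,\mu')$ and $\rho(\mu',\mu_0)$ are at most $CM\eps_n/\tau$.
If $\mu_0\in\M_{k_1,k_0}(\gamma)$, Lemma~\ref{lem_rigid}(i) for $k_1$ components gives
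\begin{align}
W_1(\mu',\mu_0)\le C(M\eps_n/\tau)^{1/(2(k_1-k_0)+1)}.
\end{align}
Hence the posterior is adaptive.

Next let $\alpha\ge\alpha_k$.
Take $\mu_0$ from Lemma~\ref{lem_redundant} with $\eps=\eps_n$, so that $\delta=n^{-1/(4k-4)}$.
Equation~\eqref{eq_shell} with $A'=A_Z$ gives
\begin{align}\label{eq_compare}
\Pi_n(W_1\le\tau\delta)\le\frac{Ce^{\Xi_n^2}\,\Theta(\tau)}{\int_0^Z(1+z)^{-\alpha/\alpha_k}dz}\,\Pi_n(A_Z).
\end{align}
If $\alpha>\alpha_k$, take $Z=1$.
The function $\min\{1,z^{-(2k-2)}\}^\alpha$ is integrable on $(0,\infty)$.
By dominated convergence, $\Theta(\tau)\to0$ as $\tau\to0$, uniformly in $\delta$.
This proves Eq.~\eqref{eq_nonadapt}, so the posterior is not adaptive.

If $\alpha=\alpha_k$, take $Z=\delta^{-\alpha_k/(2k-3)}$ and $\tau=\tau_0$.
Then $\Theta(\tau_0)\le C\log(1/\delta)$, and the denominator in Eq.~\eqref{eq_compare} is at least $c\log(1/\delta)$.
Thus either $\Pi_n(W_1>\tau_0\delta)\ge1/2$ or $\Pi_n(A_Z)\ge ce^{-\Xi_n^2}$.
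In both cases, $\Pi_n(W_1\ge c\delta^{1+\alpha_k})\ge ce^{-\Xi_n^2}$, and the expectation of the right side is at least $c$.
The minimax rate on $\M_{k-1}$ is $\delta^{1+1/(2k-3)}=o(\delta^{1+\alpha_k})$.
Again the posterior is not adaptive.
\end{proof}

\begin{proof}[{\rm Proof of Theorem~\ref{thm_main}(C)}]
As is usual in singular learning theory~\cite{Watanabe2009}, we compare the Bayesian generalization error with the Gibbs training and generalization errors.
We have
\begin{align}\label{eq_gibbs}
\E[\langle K_{n+1}\rangle_{n+1}]\le\E[G_n]\le\E[\langle K\rangle_n].
\end{align}
The second inequality is Jensen's.
For the first, note that
\begin{align}
\log\frac{p(X_{n+1}|\mu_0)}{\langle p(X_{n+1}|\mu)\rangle_n}=\log\langle e^{f(X_{n+1},\mu)}\rangle_{n+1}\ge\langle f(X_{n+1},\mu)\rangle_{n+1},
\end{align}
and use the exchangeability of $X_1,\dots,X_{n+1}$.

For the upper bound, we compare the inverse temperatures $1/2$ and $1$.
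Jensen's inequality and Lemma~\ref{lem_likelihood} give
\begin{align}
\frac12\langle nK_n\rangle_n\le\log\frac{\int e^{-nK_n/2}d\Pi}{\int e^{-nK_n}d\Pi}\le\Xi_n^2+\log\frac{\int e^{-c_2n\rho^2}d\Pi}{\int e^{-C_2n\rho^2}d\Pi}
\end{align}
for some constants $c_2<C_2$.
By monotonicity of $V$ and a bounded number of applications of Lemma~\ref{lem_upper},
\begin{align}
\int e^{-c_2n\rho^2}d\Pi&=\int_0^\infty e^{-u}V\bigl(\eps_n\sqrt{u/c_2}\bigr)du\le e\int_1^\infty e^{-u}V\bigl(\eps_n\sqrt{u/c_2}\bigr)du\notag\\
&\le e^{C\ell(n)}\int_1^\infty e^{-u}V\bigl(\eps_n\sqrt{u/C_2}\bigr)du\le e^{C\ell(n)}\int e^{-C_2n\rho^2}d\Pi.
\end{align}
Together with Eq.~\eqref{eq_sandwich}, this yields $\langle nK\rangle_n\le C(\ell(n)+\Xi_n^2)$.
Hence $\E[G_n]\le C\ell(n)/n$.

If $\alpha<\alpha_k$, the lower bound $c/n$ holds for every density estimator.
It is Le Cam's two-point bound for the single-component distributions with means $0$ and $n^{-1/2}$.

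If $\alpha\ge\alpha_k$, put $\eps^2=\eta\,\ell(n)/n$ for a small constant $\eta$, and take $\mu_0$ from Lemma~\ref{lem_lower}.
For large $n$, we have $\ell(1/\eps)\ge\ell(n)/3$.
Equation~\eqref{eq_ratio} with $A=B(\eps)$ and $A'=B(C_1\eps)$ gives
\begin{align}
\Pi_n(B(\eps))\le\exp\bigl\{\Xi_n^2+C\eta\,\ell(n)-c\,\ell(n)\bigr\},
\end{align}
where $c$ and $C$ do not depend on $\eta$.
For small $\eta$, the right side tends to zero in probability.
By Theorem~\ref{thm_kl}, this proves Eq.~\eqref{eq_miss}, and hence $\E[\langle nK\rangle_n]\ge c\,\ell(n)$.
Apply this with $n+1$ in place of $n$.
Equations~\eqref{eq_sandwich} and~\eqref{eq_gibbs} then give $(n+1)\E[G_n]\ge c\,\ell(n)-C$, which completes the proof.
\end{proof}

\section{Discussion}\label{sec_discuss}

We consider the meaning of the threshold, an extension to a random number of components, and the scope of the result.

\subsection{On the Threshold in the Main Theorem}

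The following heuristic explains why $\alpha_k$ differs from the threshold $1/2$ of~\cite{Rousseau2011}.
Suppose that $\mu_0$ has $k-1$ atoms, which are the zeros of a monic polynomial $P^\circ$.
A redundant component at $\theta$ can carry a weight of at most about $\eps_n/P^\circ(\theta)^2$.
The prior mass available to it is therefore about
\begin{align}
\int\min\{1,\eps_n/P^\circ(\theta)^2\}^\alpha\,d\theta.
\end{align}
For a fixed $\mu_0$, the zeros of $P^\circ$ are simple, and the integral concentrates near them only if $\alpha\ge1/2$.
When the true atoms form a tight cluster, $P^\circ$ behaves outside the cluster like a polynomial with one zero of order $k-1$.
The integral then concentrates near the cluster as soon as $(2k-2)\alpha\ge1$.
Lemma~\ref{lem_integral} is the rigorous statement that no other configuration is worse, including nested clusters, tiny weights, and atoms at the boundary.

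For $k\ge3$, the interval $\alpha_k<\alpha<1/2$ is nonempty.
In this interval, redundant components are emptied for each fixed true distribution covered by~\cite{Rousseau2011}.
Nevertheless, Eq.~\eqref{eq_nonadapt} shows that the uniform rate on $\M_{k-1}$ is worse than the minimax rate by a power of $n$.

\subsection{A Prior on the Number of Components}

The number of components is often given a prior of its own~\cite{Guha2021,Ohn2023}.
When this number is bounded, the logarithmic factor in Eq.~\eqref{eq_ohnlin} and the dependence of the prior on $n$ can both be removed.

\begin{cor}\label{cor_mfm}
Let $\Pi=\sum_{j=1}^kq_j\Pi^{(j)}$, where the $q_j>0$ sum to one and $\Pi^{(j)}$ satisfies Assumption~\ref{asum_prior} with $j$ components and $\alpha<\alpha_k$.
Then the posterior is adaptive.
\end{cor}

\begin{proof}[{\rm Proof of Corollary~\ref{cor_mfm}}]
Let $\mu_0\in\M_{k_1,k_0}(\gamma)$ and $s=k_1-k_0$.
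The posterior is a mixture of the posteriors for the priors $\Pi^{(j)}$.
For $j\ge\max\{k_1,2\}$, these contract at the required rate by Theorem~\ref{thm_main}(B), because $\alpha<\alpha_k\le\alpha_j$.
For $j=k_1=1$, the same follows from Eq.~\eqref{eq_shell}, since $\Pi^{(1)}(B(\eps))\asymp\eps$ for $\eps\le1$.

It remains to treat $j<k_1$.
By Eqs.~\eqref{eq_crude} and~\eqref{eq_ratio}, the full posterior gives mass at most $e^{\Xi_n^2}/n$ to $\{\rho>C\sqrt{(\log n)/n}\}$.
Let $\mu$ lie outside this set and have fewer than $k_1$ atoms.
For large $n$, Lemma~\ref{lem_rigid}(i) shows that $W_1$ is small and that $\mu$ has at least $k_0$ atoms, so $s\ge1$.
The conclusion of Lemma~\ref{lem_rigid}(ii) for $k_1$ components fails for $\mu$.
If $W_1>0$, the number $r=\max\{2,\rho/W_1^{2s+1}\}$ must therefore satisfy $r^2W_1>c$.
Hence $W_1\le C\rho^{2/(4s+1)}\le C\{(\log n)/n\}^{1/(4s+1)}=o(n^{-1/(4s+2)})$.
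\end{proof}

\subsection{Applications and Limitations of the Main Theorem}

The theorem gives a concrete rule for choosing the hyperparameter.
The choice $\alpha=1/(2k)$ is always below $\alpha_k$.
With this prior, one posterior predicts at the minimax rate, empties redundant components at the rate $n^{-1/2}$, and estimates the mixing distribution at the minimax rate on every class $\M_{k_1,k_0}(\gamma)$.
The choice $\alpha=1/k$ lies at the threshold for $k=2$ and above it for $k\ge3$.

The lower bounds use true distributions that change with $n$.
They are compatible with the expansion $\E[G_n]=\lambda/n+o(1/n)$ for a fixed true distribution, and they show that its remainder cannot be uniform when $\alpha\ge\alpha_k$.

The results concern realizable univariate location mixtures with known variance and bounded means.
The constants depend on $k$, so we do not cover the growing number of components allowed in~\cite{Ohn2023}.
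The proof also relies on the fact that $k$ atoms fill the whole convex body of $2k-1$ moments, which is special to one dimension.

\section{Conclusion}\label{sec_conc}

We determined the uniform rates of Bayesian inference for univariate finite Gaussian location mixtures with Dirichlet weights.
The minimax rate for the mixing distribution is always attained, whereas minimax prediction and adaptation to the number of components hold exactly when $\alpha<1/(2k-2)$.
The corresponding thresholds for multivariate and location-scale mixtures are left for future work.

\end{document}
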